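# Moment Barriers for Feature-based Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs (ALPs) bound the optimal value of a Markov decision process using a linear combination of basis functions. Pakiman, Nadarajah, Soheili, and Lin replace hand-designed bases by $N$ random ones and prove an error bound that decays at the dimension-free rate $1/\sqrt N$. We determine how many random bases their model needs on one of their own applications, the knock-out Bermudan max-call option on $J$ assets. If the barrier is a fixed multiple of the typical largest price, the bound undergoes a sharp transition at $\ln N=\sqrt{2/v}\,(\ln J)^{3/2}$, where $v$ is the variance of a terminal log-price. Below this threshold, it is asymptotically no better than the discounted largest possible payoff. If the multiple is $J^a$ for a small $a>0$, the threshold for an asymptotically exact bound rises to $\ln N=J^{a/2+o(1)}$. The lower bounds allow any activation function, bandwidth, weights, and guiding scheme, provided the basis directions are sampled isotropically. Fourier bases attain both thresholds, while polynomially many axis-aligned bases suffice. The results rest on a new invariance principle: nonnegative sums of $J^k$ randomly oriented ridge functions cannot separate product distributions that share slightly more than $k$ moments.

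## 1. Introduction

Approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) computes a value function approximation (VFA) for a Markov decision process (MDP) that is too large to solve exactly. Its constraints keep the VFA on one side of the MDP value function at every state. The VFA therefore certifies a bound on the optimal value, against which any policy can be judged. The quality of this bound depends on the basis functions, which are usually designed separately for each application.

Pakiman et al. (2025, henceforth PNSL) avoid this design step by sampling. Their feature-based approximate linear program (FALP) uses $N$ random basis functions in the sense of Rahimi and Recht (2008), and their self-guided FALP adds such functions in batches. Their Theorem 1 bounds the FALP error by a multiple of $1/\sqrt N$. The multiple contains a norm of the unknown value function, which they do not estimate for their applications. It is thus natural to seek a stronger result, in which polynomially many bases give a good bound on a structured application.

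We show that this strengthening is impossible for the option pricing application of PNSL, and we find the number of bases actually required. This application looks favorable to random bases. The assets are independent and identically distributed, decisions do not affect prices, and the largest price concentrates as $J$ grows. Nevertheless, Fourier and ReLU bases need superpolynomially many samples when the knock-out barrier is close to the typical largest price. They need $\exp(J^c)$ samples, for some $c>0$, when the barrier is distant or absent.

The cause is the one-sidedness that makes an ALP useful. A feasible VFA dominates the payoff everywhere, so its expectation bounds the expected payoff under every price distribution. We prove that a nonnegative combination of $J^k$ isotropic random bases cannot tell the true distribution from one that shares slightly more than $k$ moments with it. FALP must therefore price the option under the least favorable such distribution. Moments carry limited information about a lognormal distribution, and the two thresholds quantify this limitation.

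### 1.1 Novelty and Contributions

Petrik and Zilberstein (2009) show that the discount-dependent factor in the standard ALP error bound can be tight. Recent ALP work studies the selection of state-relevance weights (Li et al. 2026) and the learning of bases (Fathi and Lee 2026). We instead fix a standard application and ask how many sampled bases it requires. We are not aware of an earlier lower bound of this kind.

The closest result to our invariance principle is due to Ghorbani et al. (2021). For square loss on the $d$-dimensional sphere, fixed $k$, and fixed $\eta>0$, they show that $d^{k+1-\eta}$ random features fit at best a polynomial of degree $k$. Yehudai and Shamir (2019) and Hsu et al. (2021) give other mean-square lower bounds for random features. Our principle concerns one-sided approximation in the mean. It covers product distributions without rotational symmetry, gives each feature its own arbitrary activation, and lets $k$ grow as a power of $d$. Mean-square approximation of the payoff does not explain our bounds: in the examples of §4, its error can be of smaller order than the FALP error even when no basis function is used.

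On the positive side, Gonon (2023) proves that random features approximate Black–Scholes-type prices without a curse of dimensionality, under integrability and nondegeneracy conditions and in log-price coordinates. Herrera et al. (2024) use random features in regression methods for high-dimensional optimal stopping. These results are compatible with ours, which concern certified bounds built from functions of the prices.

Option bounds based on moments are studied by Bertsimas and Popescu (2002). That moments do not determine the lognormal distribution is classical (see Heyde 1963), and Cristi et al. (2026) use moment-equivalent distributions to establish limits on robust optimization. In that literature, moments are all the decision maker knows. FALP knows the entire distribution, and we prove that its bases lose the remaining information.

Our proofs borrow several ideas. These are Lindeberg's replacement method (see Mossel et al. 2010), splitting a smooth component off a distribution (see Bally and Caramellino 2016), separating ridge functions by differentiation (see Pinkus 2015), and the argument behind level-$k$ inequalities (O'Donnell 2014). We also use the half-plane argument behind Krein's indeterminacy criterion (see Akhiezer 1965) and the polynomial limit of flat basis functions (Driscoll and Fornberg 2002).

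### 1.2 Organization of Paper

In §2, we describe the option and its FALP. In §3, we relate random bases to moments. In §4, we derive the two thresholds and discuss their implications. We conclude in §5. The electronic companion contains all proofs.

## 2. Feature-based Approximate Linear Program

In §2.1, we recall the option pricing MDP. In §2.2, we state the linear program and our assumption on its bases.

### 2.1 Background

We use the knock-out Bermudan max-call option of Desai et al. (2012), as in §7 of PNSL. The prices of $J$ assets are independent geometric Brownian motions with initial value $p^{\mathrm I}$, volatility $\sigma>0$, and drift equal to the interest rate $r\ge0$. They are observed at equally spaced stages $t=0,\dots,T$ spanning $Y$ years. The stage-$t$ price vector is $p_t$, and the discount factor is $\gamma=e^{-rY/T}$. Exercise pays
$$g(p)=\big(\max_j p_j-K\big)_+ .$$
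The option becomes worthless at the first stage at which some price reaches the barrier $b$. We denote its optimal value by $\mathrm{OPT}$.

We hold $p^{\mathrm I},\sigma,r,Y,T$ fixed and let $J\to\infty$. Define
$$v=\sigma^2Y,\qquad \bar p=p^{\mathrm I}e^{(r-\sigma^2/2)Y},\qquad \ell=\sqrt{2v\ln J},\qquad x_J=\bar p\,e^{\ell}.$$
Each $\ln(p_{T,j}/\bar p)$ is normal with mean zero and variance $v$, so $\max_jp_{T,j}/x_J\to1$ in probability. We quote the strike and the barrier relative to this typical largest price $x_J$.

### 2.2 Model

A random basis function has the form $\varphi(p;\theta)=\varphi(\theta_0+\sum_j\theta_jp_j)$. Table 1 lists the classes considered by PNSL.

**Table 1.** Random basis functions. The scalar $\varrho$ is tunable.

| Class | $\varphi$ | Distribution of $\theta$ |
|---|---|---|
| Fourier | $\cos$ | $\theta_0$ uniform on $[-\pi,\pi]$; other entries centered normal with standard deviation $\varrho$ |
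| ReLU | $(\cdot)_+$ | uniform on the unit sphere |
| Stump | $\mathrm{sign}$ | $\theta_0$ uniform on $[-\varrho,\varrho]$; $(\theta_1,\dots,\theta_J)$ a uniformly chosen coordinate vector |

Let $\mathcal W_N$ be the span of the constant function and $N$ sampled bases. Since rewards are maximized, FALP provides an upper bound. Its best bound at the initial state is
$$
\begin{aligned}
\mathrm{UB}_N=\inf_{V_0,\dots,V_T\in\mathcal W_N}\ &V_0(p_0)\\
\text{s.t.}\ \ &V_t(p)\ge g(p), && t\le T,\ p\in[0,b]^J,\\
&V_t(p)\ge\gamma\,\mathbb E\big[V_{t+1}(p_{t+1})\mathbb 1\{\max_jp_{t+1,j}<b\}\mid p_t=p\big], && t<T,\ p\in[0,b]^J.
\end{aligned}\tag{1}
$$
Backward induction shows that any functions satisfying these constraints have $V_0(p_0)\ge\mathrm{OPT}$.

Program (1) assigns knocked-out states their exact value of zero. A formulation that also approximates these states keeps its VFA nonnegative there, so its restriction to the other states is feasible to (1). Changing the state-relevance distribution or adding guiding constraints also yields feasible solutions to (1). A lower bound on $\mathrm{UB}_N$ therefore applies to FALP, policy-guided FALP, and self-guided FALP with $N$ bases in total.

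**Assumption 1.** The slope vectors of the $N$ bases, that is, the vectors $\theta$ without $\theta_0$, have independent directions that are uniform on the unit sphere. The function $\varphi$ is Borel and locally bounded.

Fourier and ReLU bases satisfy this assumption, and stumps do not. Below, "with high probability" means with probability tending to one over the sampled bases.

## 3. Random Basis Functions and Moments

We work in a general dimension $d$. Given directions $w_1,\dots,w_N\in\mathbb R^d$, a *ridge sum* is a function $f(x)=\sum_if_i(w_i^\top x)$ whose profiles $f_i:\mathbb R\to\mathbb R$ are Borel and locally bounded. Every FALP VFA is a ridge sum. Its weights, offsets, bandwidths, and activation are all absorbed into the profiles.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $\Delta\ge3$ be integers, $m=k+2\Delta$, $N\le d^k$, and $\Lambda\ge\max\{m,\ln d\}$. Let $\mu$ and $\tilde\mu$ be probability measures on $[0,1]$ with the same moments up to order $m$. Suppose that both dominate Lebesgue measure on a common interval of length $1/\Lambda$. Define*
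$$\varepsilon=\Lambda^{C_0m}d^{\,1-\Delta/2}.$$
*If the $N$ directions are independent and uniform, then with probability at least $1-\sqrt\varepsilon$, every ridge sum $f$ that is nonnegative on $[0,1]^d$ satisfies*
$$\mathbb E_{\mu^{\otimes d}}[f]\ \ge\ \mathbb E_{\tilde\mu^{\otimes d}}[\min\{f,1\}]-2\sqrt\varepsilon .$$

For fixed $k$ and $\Lambda=d^{o(1)}$, matching $k+6$ moments makes $\varepsilon$ vanish. For growing $k$ and $\Lambda=d^{o(1)}$, matching $(1+\eta)k$ moments suffices for any fixed $\eta>0$. If $f$ dominates a payoff with values in $[0,1]$, the theorem says that the bound certified by $f$ under $\mu$ is essentially at least the expected payoff under $\tilde\mu$. The conclusion holds for all profiles at once, so it survives any tuning performed after the directions are drawn.

The idea of the proof is as follows. The $l$-th derivative of a ridge sum is a linear combination of the tensors $w_i^{\otimes l}$. When $N\ll d^{\,l}$, such a combination cannot concentrate on a single coordinate. Nonnegativity controls the overall size of its mixed entries after some coordinates are averaged out. The averaged function is then almost a polynomial in each remaining coordinate, which allows us to replace $\mu$ by $\tilde\mu$ one coordinate at a time. The main difficulty is that the profiles have no a priori size or smoothness bound.

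In the other direction, about $d^m$ Fourier bases can use all moments up to order $m$.

**Proposition 1.** *Write the Fourier bases as $\cos(\theta_0^i+\varrho\,\omega_i^\top x)$, where the $\omega_i$ are standard normal vectors. If $N\ge\binom{d+m}{m}$, then almost surely, for every polynomial of degree at most $m$ and every compact set, the uniform distance on that set from the polynomial to $\mathcal W_N$ tends to zero as $\varrho\downarrow0$.*

## 4. Bermudan Options Pricing

We treat a nearby barrier in §4.1 and a distant one in §4.2. In §4.3, we discuss the choice of bases.

### 4.1 Nearby Barrier

**Theorem 2.** *Fix $B>1$ and $\eta\in(0,1)$. Let $b=Bx_J$ and $0\le K\le x_J$. Then $\mathrm{OPT}=\gamma^T(x_J-K)+o(x_J)$, and the following hold with high probability:*

*(i) If Assumption 1 holds and $\ln N\le(1-\eta)\sqrt{2/v}\,(\ln J)^{3/2}$, then*
$$\mathrm{UB}_N\ge\gamma^T(b-K)-o(x_J).$$

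*(ii) If $\ln N\ge(1+\eta)\sqrt{2/v}\,(\ln J)^{3/2}$, then Fourier bases with a sufficiently small bandwidth $\varrho_J$ give*
$$\mathrm{UB}_N\le\mathrm{OPT}+o(x_J).$$

The intercept alone certifies the bound $b-K$. Part (i) says that, up to discounting, all the sampled bases together add nothing until the threshold is reached. Part (ii) says that the bound is exact to leading order just beyond it. The threshold is roughly the number of monomials of degree $\ell/v$, the degree of the moment that best controls the largest of $J$ lognormal prices. Because the two parts meet, the number of matched moments in Theorem 1 cannot be reduced to $(1-\eta)k$.

### 4.2 Distant Barrier

With a distant barrier, even moments of very high order leave room to concentrate probability near the strike.

**Theorem 3.** *There is an absolute constant $a_0\in(0,1)$ such that the following hold for fixed $a\in(0,a_0]$, fixed $\eta>0$, and $J^ax_J\le b\le\infty$. Here $c>0$ does not depend on $J$.*

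*(i) If Assumption 1 holds, $0\le K\le x_J$, and $N\le\exp(J^{a/2})$, then with high probability*
$$\mathrm{UB}_N-\mathrm{OPT}\ge\frac{c\,x_J}{\sqrt{\ln J}}.$$

*(ii) If $K=x_J$, then $\mathrm{OPT}=(1+o(1))\,\gamma^T\sqrt{v/(8\pi)}\;x_J/\ln J$. Hence, for this strike, part (i) gives $\mathrm{UB}_N/\mathrm{OPT}\ge c\sqrt{\ln J}$.*

*(iii) If $K=x_J$, $b=J^ax_J$, and $N\ge\exp(J^{a/2+\eta})$, then Fourier bases with a sufficiently small bandwidth $\varrho_J$ give $\mathrm{UB}_N\le(1+o(1))\mathrm{OPT}$ with high probability.*

For $K=x_J$, the required number of bases is thus exponential in $(b/K)^{1/2+o(1)}$. With at most $\exp(\sqrt{b/K})$ bases, FALP does not price the option within any constant factor. Part (i) also covers the classical max-call with a fixed strike and no barrier. There the absolute error diverges, because $x_J$ grows faster than every power of $\ln J$.

These results limit any improvement of the PNSL error bound. Take $b=J^{a_0}x_J$, and suppose that for every $N$, the inequality $\mathrm{UB}_N-\mathrm{OPT}\le A_JN^{-\zeta}$ holds with probability at least $1/2$, where $\zeta>0$ is fixed. Applying part (i) with $N=\lfloor\exp(J^{a_0/2})\rfloor$ gives
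$$A_J\ge\exp(\zeta J^{a_0/2})$$
for large $J$. No sharper analysis, choice of norm, or guiding scheme can make this constant polynomial in $J$.

For comparison, when $K=x_J$, the terminal payoff has root mean square $O(x_J/(\ln J)^{3/4})$. In the mean-square sense, the zero function approximates it with an error of smaller order than both of our lower bounds.

### 4.3 Implementation Guidelines

PNSL suggest Fourier bases as a default. For certified bounds on this option, the third class in Table 1 is far more economical.

**Proposition 2.** *Consider $N\ge(b/x_J)J^2(\ln J)^4$ stump bases with $\varrho=b$. With high probability, $\mathrm{UB}_N\le\mathrm{OPT}+o(x_J)$ for the options of Theorem 2, and $\mathrm{UB}_N\le(1+o(1))\mathrm{OPT}$ for those of Theorem 3(iii).*

The advantage comes from the axis-aligned directions, since the same sign activation with isotropic directions is subject to our lower bounds. When a payoff is driven by the extremes of individual coordinates, this suggests changing the distribution of the directions before tuning the bandwidth or adding bases.

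Our results are asymptotic, and we have not optimized $C_0$ or $a_0$. They do not conflict with the experiments of PNSL, which have $J\le16$ and evaluate policies obtained from sampled constraints. We make no claim about greedy policies. The option lower bounds also do not cover bases that are functions of log-prices or that include the payoff itself. Finally, the Fourier constructions may need very large weights, and their purpose is to show that the thresholds are sharp.

## 5. Conclusions

Isotropic random bases restrict an ALP to the information contained in a limited number of moments, approximately $\ln N/\ln J$ of them. For the knock-out max-call option, this yields matching lower and upper thresholds on the number of bases. The thresholds range from quasi-polynomial to stretched exponential as the barrier moves away, and self-guidance does not lower them.

Two questions remain open. The first is whether similar limits hold for greedy policies. The second is whether Theorem 1 has an analogue for controlled dynamics, such as those of perishable inventory control, where state distributions are not products.

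---

# Electronic Companion

In §EC.1, we state the published results that we use. The statements in §3 and §4 are proved in §EC.2 and §EC.3, respectively.

## EC.1 Known Results

Besides textbook probability inequalities, we use the following facts.

**(K1) Remez and Markov inequalities** (Borwein and Erdélyi 1995, §5.1). Let $q$ be a polynomial of degree at most $m$, and let $E\subseteq[0,1]$ have Lebesgue measure $|E|>0$. On $[0,1]$, we have $\|q\|_\infty\le(4/|E|)^m\sup_E|q|$ and $\|q'\|_\infty\le2m^2\|q\|_\infty$.

**(K2) Gram matrices** (Vershynin 2012, Theorem 5.62). Let $u_1,\dots,u_N$ be independent random unit vectors in $\mathbb R^D$ with $2\le N\le D$ and $\mathbb E[u_iu_i^\top]=\mathrm{Id}/D$. Their Gram matrix $\mathsf G$ satisfies, in operator norm and for an absolute constant $C$,
$$\mathbb E\|\mathsf G-\mathrm{Id}\|\le C\Big(\ln N\cdot\mathbb E\max_i\sum_{i'\ne i}\langle u_i,u_{i'}\rangle^2\Big)^{1/2}.$$

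**(K3) Riesz's theorem** (see Akhiezer 1965). Consider a linear functional on the polynomials of degree at most $m$. If it is nonnegative on every such polynomial that is nonnegative on a given compact interval, then it is integration against a nonnegative measure on that interval.

**(K4) Jackson's theorem** (DeVore and Lorentz 1993, Chapter 7). If $\psi\in C^n[-y,y]$ and $m\ge n$, some polynomial of degree at most $m$ is uniformly within $C_n(y/m)^n\|\psi^{(n)}\|_\infty$ of $\psi$.

## EC.2 Proofs of Statements in §3

### Proof of Theorem 1

In this proof, $C$ and $c$ are positive absolute constants that may change between lines and do not depend on $C_0$. We may assume $\varepsilon<1$. Since $\Delta/2\le m/4$, this gives $d>\Lambda^{4C_0}$. Also $\Lambda\ge\max\{7,\ln d\}$. By taking $C_0$ large, we may thus assume that $\Lambda$ exceeds any given absolute constant and that $d$ exceeds any given fixed power of $\Lambda$.

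Adding directions enlarges the class of ridge sums, so we take $N=d^k$. We represent the directions by independent vectors $w_i\sim\mathcal N(0,\mathrm{Id}/d)$. Set
$$\delta=e^{-\Lambda^3},\quad R=\Lambda^3,\quad M=e^{\Lambda^{13}},\quad n=\lceil d/\Lambda^{14}\rceil,\quad L=\lceil\Lambda^{12}\rceil,$$
and note that $N\le d^m\le e^{\Lambda^2}$.

Let $I$ be the common interval and $\mathsf U$ the uniform distribution on it. Apply (K1) to the subset of $I$ on which $|q|$ is at most twice its average. This gives
$$\|q\|_\infty\le2(8\Lambda)^m\int|q|\,d\mathsf U\qquad\text{whenever }\deg q\le m.\tag{EC.1}$$

The proof has four steps. Step (i) reserves coordinates with a smooth distribution. Step (ii) replaces $f$ by a bounded ridge sum. Step (iii) shows that its high derivatives are small. Step (iv) exchanges the two distributions.

**Step (i): Reserved coordinates.** Let $\kappa$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$, transported affinely to $I$. It is smooth, log-concave, symmetric about the center of $I$, and at most $2\mathsf U$. Define $\kappa_+=(1-\delta)\kappa+\delta\mathsf U$ and $\alpha=1/(4\Lambda)$. Since $\mu,\tilde\mu\ge\mathsf U/\Lambda$, we can write
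$$\mu=\alpha\kappa_++(1-\alpha)\mu',\qquad\tilde\mu=\alpha\kappa_++(1-\alpha)\tilde\mu'.$$
Here $\mu'$ and $\tilde\mu'$ are probability measures that dominate $\mathsf U/(2\Lambda)$ and share their first $m$ moments.

Let the random set $S$ contain each coordinate independently with probability $\alpha$. Let $P_S$ be the product measure with marginals $\kappa_+$ on $S$ and $\mu'$ elsewhere, and define $\tilde P_S$ likewise using $\tilde\mu'$. Their averages over $S$ are $\mu^{\otimes d}$ and $\tilde\mu^{\otimes d}$.

If $|S|\ge d/(8\Lambda)$, we select by a fixed rule disjoint blocks $A_1,\dots,A_m$, $B_1,\dots,B_m$, $H_1,\dots,H_L$ of size $n$ in $S$. They fit because $(2m+L)n\le4d/\Lambda^2$. Denote the three unions by $A,B,H$, and the restriction of $w_i$ to a set $X$ by $w_{i,X}$. Call $S$ *good* if $|S|\ge d/(8\Lambda)$ and the following conditions hold.

- **(G1)** For all $i$, $j$, and blocks $X$, we have $|w_{ij}|\le\Lambda^2/\sqrt d$, $\|w_i\|_2^2\le2$, and $\frac12\Lambda^{-14}\le\|w_{i,X}\|_2^2\le4\Lambda^{-14}$.
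- **(G2)** For $X\in\{A,B\}$, $k+\Delta\le l\le m$, and all $\beta\in\mathbb R^N$,
$$\|\beta\|_2\le\Lambda^{8m}\Big\|\sum_i\beta_i\,w_{i,X_1}\otimes\dots\otimes w_{i,X_l}\Big\|_2 .$$

By binomial, normal, and chi-square tail bounds, the size condition and (G1) fail with total probability at most $\delta$.

For (G2), let $u_i$ be the $i$-th tensor normalized to unit length. These vectors satisfy the hypotheses of (K2) in dimension $n^l\ge N$. The inner product of two independent uniform unit vectors in $\mathbb R^n$ has $2p$-th moment at most $(2p/n)^p$. Taking $p=\lceil\ln N\rceil$ gives
$$\mathbb E\max_{i\ne i'}\langle u_i,u_{i'}\rangle^2\le N^{2/p}(2p/n)^l\le e^2(4\Lambda^{16}/d)^l.$$
Hence $\mathbb E\|\mathsf G-\mathrm{Id}\|\le\Lambda^{Cm}d^{-\Delta/2}$. If $\|\mathsf G-\mathrm{Id}\|\le3/4$ and (G1) holds, the inequality in (G2) follows. By Markov's inequality and a union bound, $S$ fails to be good with joint probability at most $\Lambda^{Cm}d^{-\Delta/2}\le\varepsilon$. So, with probability at least $1-\sqrt\varepsilon$ over the directions, the conditional probability that $S$ is not good is at most $\sqrt\varepsilon$.

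It now suffices to prove, for every good $S$ and every nonnegative ridge sum $f$, that
$$\mathbb E_{\tilde P_S}[\min\{f,1\}]\le\mathbb E_{P_S}[f]+\varepsilon.\tag{EC.2}$$
Indeed, averaging over $S$ then gives the theorem with error $\varepsilon+\sqrt\varepsilon$. Fix such $S$ and $f$. We may assume $\mathbb E_{P_S}[f]\le1$.

Let $\bar x$ be the common mean of $P_S$ and $\tilde P_S$, and write $Z_i^X=\sum_{j\in X}w_{ij}(x_j-\bar x_j)$. Under any product measure on the cube with mean $\bar x$, Hoeffding's inequality and (G1) give
$$\Pr\big(\max_i|Z_i^X|>R\big)\le e^{-\Lambda^5}\ \text{ for every }X,\qquad \Pr\big(\max_i|Z_i^B|>R\big)\le2Ne^{-\Lambda^{19}/2}\le M^{-2}.\tag{EC.3}$$

**Step (ii): A bounded surrogate.** Abbreviate $Z_i=Z_i^{A^c}$, and let $\mathcal E=\{\max_i|Z_i|\le3R\}$. Averaging over the coordinates in $A$ gives the nonnegative function
$$h=\int f\,d\kappa^{\otimes A}=\sum_ih_i(Z_i).$$
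Each $h_i$ is smooth, being the convolution of a profile with a smooth, compactly supported density. We claim that some ridge sum $h^\flat=\sum_ih_i^\flat(Z_i)$ satisfies
$$h^\flat=h\ \text{ on }\mathcal E,\qquad|h^\flat|\le M\ \text{ on the whole cube}.\tag{EC.4}$$

Translate the density $\kappa^{\otimes A}$ and differentiate with respect to the translation. For $j_1\in A_1,\dots,j_m\in A_m$, this yields
$$\sum_ih_i^{(m)}(Z_i)\,w_{ij_1}\cdots w_{ij_m}=(-1)^m\int f\;\partial_{j_1}\cdots\partial_{j_m}\kappa^{\otimes A}\,dx_A.\tag{EC.5}$$
We have $|\kappa'|\le C\Lambda\kappa_+/\delta$, $\kappa\le\kappa_+/(1-\delta)$, and $f\ge0$. The right side is therefore at most $2(C\Lambda/\delta)^m\int f\,d\kappa_+^{\otimes A}$ in absolute value. There are $n^m$ index tuples. Applying (G2) and taking expectations gives
$$\mathbb E_{P_S}\big|h_i^{(m)}(Z_i)\big|\le2\Lambda^{8m}n^{m/2}(C\Lambda/\delta)^m\le e^{2\Lambda^4}.\tag{EC.6}$$

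Next we bound the distribution of $Z_i$ from below. Under $\kappa^{\otimes H}$, the variables $Z_i^{H_1},\dots,Z_i^{H_L}$ are independent and symmetric. Each has variance at least $c\Lambda^{-16}$ and fourth moment at most $C$ times its squared variance. By the Paley–Zygmund inequality, each exceeds $c\Lambda^{-8}$ with probability at least $c$. Since $cL\Lambda^{-8}\ge4R$, we obtain $\Pr(Z_i^H\ge4R)\ge c^L$.

The density of $Z_i^H$ is a convolution of even log-concave densities, so it is even and nonincreasing on $[0,\infty)$. It is supported in $[-d,d]$ and is therefore at least $c^L/d$ on $[-4R,4R]$. Moreover, $\kappa_+^{\otimes H}\ge\frac12\kappa^{\otimes H}$, and the independent remainder $Z_i-Z_i^H$ lies in $[-R,R]$ with probability at least $1/2$. Thus the law of $Z_i$ under $P_S$ dominates $e^{-C\Lambda^{12}}$ times Lebesgue measure on $[-3R,3R]$. With (EC.6), this gives
$$\int_{-3R}^{3R}|h_i^{(m)}(t)|\,dt\le e^{C\Lambda^{12}}.$$

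Let $Q_i$ be the Taylor polynomial of $h_i$ at zero of degree $m-1$. The integral form of the remainder gives $|h_i-Q_i|\le e^{C\Lambda^{12}}$ on $[-3R,3R]$. Hence the polynomial $Q=\sum_iQ_i(Z_i)$ satisfies $|Q|\le h+e^{C\Lambda^{12}}$ on $\mathcal E$.

Every marginal of $P_S$ dominates $\delta\mathsf U$. By (EC.1), its orthonormal polynomials of degree at most $m$ are bounded by $\delta^{-2}$ on $[0,1]$. Expand $Q$ in products of these polynomials. At most $(d+1)^m$ products occur, each with at most $m$ nonconstant factors. Using (EC.3) and $\mathbb E_{P_S}[h]\le2$, we get
$$\|Q\|_\infty\le(d+1)^m\delta^{-4m}\,\mathbb E_{P_S}|Q|\le e^{5\Lambda^4}\big(2+e^{C\Lambda^{12}}+e^{-\Lambda^5}\|Q\|_\infty\big).$$
Absorbing the last term on the left shows that $\|Q\|_\infty\le e^{C\Lambda^{12}}$. The profiles $h_i^\flat=Q_i+(h_i-Q_i)\mathbb 1_{[-3R,3R]}$ therefore satisfy (EC.4).

**Step (iii): Small derivatives.** Let $D=(A\cup B)^c$ and $y=x_D$. Define
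$$F(y)=\int h^\flat\,d\kappa^{\otimes B}=\sum_iF_i(Z_i^D),\qquad\bar F(y)=\int|h^\flat|\,d\kappa^{\otimes B}.$$
The profiles $F_i$ are smooth. We claim that
$$|\partial_j^lF(y)|\le\Lambda^{Cm}d^{-\Delta/2}\big(1+\bar F(y)\big)\qquad\text{for }j\in D,\ k+\Delta\le l\le m.\tag{EC.7}$$

Under $\kappa^{\otimes B}$, the variables $\xi_j=(\kappa'/\kappa)(x_j)$ are independent and symmetric. On $(-1,1)$, the density is proportional to $e^{-s}$ with $s=1/(1-t^2)$, and its logarithmic derivative is at most $2s^2$ in absolute value. Since $s^{2p}e^{-s}\le(2p)^{2p}$, rescaling to $I$ gives $\|\xi_j\|_p\le C\Lambda p^2$ for $p\ge2$.

For a unit tensor $\mathsf a$ indexed by $B_1\times\dots\times B_l$, put $\mathsf a(\xi)=\sum\mathsf a_{j_1\dots j_l}\xi_{j_1}\cdots\xi_{j_l}$. If coefficients $c_j$ are independent of the variables $\xi_j$ of one block, the Khintchine and Minkowski inequalities give
$$\Big\|\sum_jc_j\xi_j\Big\|_p^2\le p\,(C\Lambda p^2)^2\sum_j\|c_j\|_p^2.$$
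Applying this to each block in turn yields $\|\mathsf a(\xi)\|_p\le(C\Lambda p^{5/2})^l$.

Take $p=\Lambda^{13}$, so that $M^{1/p}=e$. The analogue of (EC.5) for $B$, Hölder's inequality, and (EC.4) give
$$\Big|\Big\langle\mathsf a,\sum_iF_i^{(l)}(Z_i^D)\,w_{i,B_1}\otimes\dots\otimes w_{i,B_l}\Big\rangle\Big|=\Big|\int h^\flat\,\mathsf a(\xi)\,d\kappa^{\otimes B}\Big|\le M^{1/p}\bar F^{1-1/p}\|\mathsf a(\xi)\|_p\le\Lambda^{Cm}(1+\bar F).$$
By (G2), the vector $(F_i^{(l)}(Z_i^D))_i$ has Euclidean norm at most $\Lambda^{Cm}(1+\bar F)$. Now $\partial_j^lF=\sum_iw_{ij}^lF_i^{(l)}(Z_i^D)$, and (G1) gives $(\sum_iw_{ij}^{2l})^{1/2}\le\Lambda^{2m}d^{(k-l)/2}$. The Cauchy–Schwarz inequality proves (EC.7).

**Step (iv): Replacement.** The function $F$ is close to an average of $f$ only where the $Z_i^D$ are moderate. We therefore introduce the cutoff
$$\chi(y)=\Big(1+\sum_i\sum_{\pm}\exp\big[\Lambda^{11}(\pm Z_i^D-3R/2)\big]\Big)^{-1}.$$
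It is at least $1-\delta$ when $\max_i|Z_i^D|\le R$, and at most $M^{-2}$ when $\max_i|Z_i^D|>2R$.

Shift one coordinate of $y$ by a complex number of modulus at most $\sqrt d/(2\Lambda^{13})$. By (G1), each exponent changes by at most $1/2$ in modulus. The real part of each summand thus remains at least a third of its original value, and the modulus of $\chi$ remains at most $3\chi(y)$. Consequently, $\chi$ varies by at most a factor of 3 along each coordinate segment of the cube, and Cauchy's estimate gives
$$|\partial_j^l\chi|\le3\,l!\,\big(2\Lambda^{13}/\sqrt d\big)^l\chi.\tag{EC.8}$$

Let $F^+(y)=\int h\mathbb 1_{\mathcal E}\,d\kappa^{\otimes B}\ge0$. For every $y$, we have $\chi(y)\,\kappa^{\otimes B}(\mathcal E^c)\le M^{-2}$. This follows from (EC.3) when $\max_i|Z_i^D|\le2R$, and from the bound on $\chi$ otherwise. By (EC.4), both $\chi F$ and $\chi\bar F$ are then within $1/M$ of $\chi F^+$. Hence
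$$\Phi:=1+\chi F\ge\tfrac12,\qquad\chi(1+\bar F)\le2\Phi.\tag{EC.9}$$

Fix $j\notin S$ and all coordinates of $y$ except $x_j$. Until (EC.10), functions, derivatives, and norms refer to $x_j\in[0,1]$. By (EC.9) and the factor-3 bound, $\|\chi\|_\infty\|1+\bar F\|_\infty\le6\|\Phi\|_\infty$.

For $l<k+\Delta$, apply the Markov inequality in (K1) to the Taylor polynomial of $F$ of degree $k+\Delta-1$, and bound the remainder using (EC.7). This gives
$$\|F^{(l)}\|_\infty\le\Lambda^{Cm}\big(\|F\|_\infty+\|F^{(k+\Delta)}\|_\infty\big)\le\Lambda^{Cm}\|1+\bar F\|_\infty.$$
Now expand $\Phi^{(m)}$ by Leibniz's rule. Since $m=k+2\Delta$, each term has either at least $k+\Delta$ derivatives on $F$ or more than $\Delta$ derivatives on $\chi$. A factor $d^{-\Delta/2}$ comes from (EC.7) in the first case and from (EC.8) in the second. Therefore
$$\|\Phi^{(m)}\|_\infty\le\varepsilon_1\|\Phi\|_\infty,\qquad\varepsilon_1=\Lambda^{Cm}d^{-\Delta/2}.$$

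The Taylor polynomial $q$ of $\Phi$ of degree $m-1$ thus satisfies $\|\Phi-q\|_\infty\le\varepsilon_1\|\Phi\|_\infty$. By (EC.1), $\|q\|_\infty\le K_1\int|q|\,d\mu'$ with $K_1=4\Lambda(8\Lambda)^m$. Since $\Phi>0$, it follows that
$$\|\Phi\|_\infty\le K_1\int\Phi\,d\mu'+(1+K_1)\varepsilon_1\|\Phi\|_\infty.$$
For large $C_0$, we have $dK_1\varepsilon_1\le\varepsilon/100$, so $\|\Phi\|_\infty\le2K_1\int\Phi\,d\mu'$. The polynomial $q$ has the same integral under $\mu'$ and $\tilde\mu'$. Hence
$$\int\Phi\,d\tilde\mu'\le(1+4K_1\varepsilon_1)\int\Phi\,d\mu'.\tag{EC.10}$$
Applying (EC.10) successively to all $j\notin S$ gives $\mathbb E_{\tilde P_S}[\Phi]\le(1+\varepsilon/10)\,\mathbb E_{P_S}[\Phi]$.

It remains to compare $\Phi$ with $f$. Since $\kappa\le\kappa_+/(1-\delta)$ and $f\ge0$,
$$\mathbb E_{P_S}[\Phi]\le1+(1-\delta)^{-d}\,\mathbb E_{P_S}[f]+1/M\le1+\mathbb E_{P_S}[f]+3d\delta\le3.$$
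Let $P^\circ$ be $\tilde P_S$ with $\kappa$ in place of $\kappa_+$ on $A\cup B$. The two measures are within $d\delta$ in total variation, and (EC.3) gives $\mathbb E_{P^\circ}[1-\chi\mathbb 1_{\mathcal E}]\le2\delta$. Therefore
$$\mathbb E_{\tilde P_S}[\Phi]\ge1+\mathbb E_{P^\circ}[\chi\mathbb 1_{\mathcal E}f]-1/M\ge1+\mathbb E_{\tilde P_S}[\min\{f,1\}]-2d\delta.$$
As $5d\delta\le\varepsilon/2$, these three comparisons prove (EC.2). ∎

### Proof of Proposition 1

We may take $N=\binom{d+m}m$. Uniformly on compact sets, Taylor's theorem gives
$$\cos(\theta_0+\varrho\,\omega^\top x)=\sum_{|\alpha|\le m}\cos^{(|\alpha|)}(\theta_0)\,\omega^\alpha\,\frac{\varrho^{|\alpha|}x^\alpha}{\alpha!}+O(\varrho^{m+1}).$$
The $N$ functions $(\theta_0,\omega)\mapsto\cos^{(|\alpha|)}(\theta_0)\omega^\alpha$ are analytic and linearly independent. The determinant of their values at $N$ points is thus an analytic function that is not identically zero. It is almost surely nonzero at the sampled points.

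Inverting this matrix gives, for each $\alpha$, weights that do not depend on $\varrho$ and whose combination of bases equals $\varrho^{|\alpha|}x^\alpha+O(\varrho^{m+1})$. Divide by $\varrho^{|\alpha|}$ and let $\varrho\downarrow0$. ∎

## EC.3 Proofs of Statements in §4

In this section, constants may depend on the fixed parameters, and $J$ is large. Rescaling prices only rescales the bases' parameters and the option values, so we take $\bar p=1$ unless stated otherwise. Then $x_J=e^\ell$ and $Je^{-\ell^2/(2v)}=1$. Let $\mathsf L$ be the lognormal law of $p_{T,1}$. For $u=\ell+o(1)$,
$$
J\!\int(s-e^u)_+\,d\mathsf L=\frac{Je^{u-u^2/(2v)}}{\sqrt{2\pi v}}\int_0^\infty(e^t-1)e^{-tu/v-t^2/(2v)}dt=(1+o(1))\,Je^{-u^2/(2v)}\sqrt{\frac v{8\pi}}\,\frac{x_J}{\ln J},\tag{EC.11}
$$
because the integral is $(1+o(1))(v/u)^2$. The same calculation gives $J\int(s-x_J)_+^2\,d\mathsf L=O(x_J^2/\ell^3)$, which is the mean-square estimate quoted in §4.2.

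We require four lemmas. For a barrier $b'$, let $\mathsf L_{b'}$ be the law of $p_{T,1}$ restricted to the event that $p_{t,1}<b'$ at every stage, and let $|\mathsf L_{b'}|$ be its total mass.

**Lemma EC.1.** *Suppose $b'\ge Bx_J$ for a fixed $B>1$. Then $1-|\mathsf L_{b'}|=o(1/J)$, and $\mathsf L_{b'}\ge\frac12\mathsf L$ on $(0,b')$. If $b'\ge J^ax_J$, then $1-|\mathsf L_{b'}|\le e^{-c(\ln J)^2}$.*

*Proof.* The variable $\ln p_{t,1}$ is normal with bounded mean and variance $vt/T$. It exceeds $\ln b'$ with probability at most $J^{-T/t+o(1)}$ for $0<t<T$, and at most $J^{-1}B^{-\ell/v}$ for $t=T$. If $b'\ge J^ax_J$, all these probabilities are at most $e^{-c(\ln J)^2}$. A union bound proves both mass estimates.

Conditional on any terminal price below a finite $b'$, the variable $\ln p_{t,1}$ with $t<T$ is normal with variance at most $v$ and mean at most $(1-1/T)\ln b'+O(1)$. The conditional probability of an earlier crossing therefore tends to zero uniformly. ∎

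The next lemma determines how large an atom can be hidden from the first $m$ moments.

**Lemma EC.2.** *Let $q$ be a real polynomial of degree at most $m$, where $m\ge1$. Let $2\le b'<\infty$ and $\mathcal I=\int_0^{b'}|q|\,d\mathsf L$. The following hold with $C$ depending only on $v$:*

*(i) If $(m+1)v\le\ln b'$, then $|q(b')|\le C\,(b')^me^{-vm^2/2}\,\mathcal I$.*

*(ii) Let $X(u)=b'e^u/(b'+e^u)$. If $11m^2e^{u_*}\le b'$, then $|q(X(u_*))|\le Ce^{u_*^2/(2v)}\,\mathcal I$.*

*Proof.* Part (i). For $\tau\in[0,1]$, interpolate $q$ at the nodes $e^{u_i}$, where $u_i=(i+\tau)v$ and $i=0,\dots,m$. The $i$-th Lagrange coefficient at $b'$ has absolute value
$$\prod_{l\ne i}\frac{b'-e^{u_l}}{|e^{u_i}-e^{u_l}|}\le(b')^m\exp\Big(-iu_i-\sum_{l>i}u_l\Big)\prod_{n\ge1}(1-e^{-nv})^{-2}.$$
A direct calculation gives
$$iu_i+\sum_{l>i}u_l-\frac{u_i^2}{2v}=v\Big[\frac{m^2-\tau^2}2+(m-i)\Big(\tau+\frac12\Big)\Big]\ge\frac{v(m^2-1)}2.$$
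Hence $|q(b')|\le C(b')^me^{-vm^2/2}\sum_i|q(e^{u_i})|e^{-u_i^2/(2v)}$. Integrating over $\tau$ proves the claim.

Part (ii). Let $\mathcal I'=\int_{\mathbb R}|q(X(u))|e^{-u^2/(2v)}du$. Substitute $e^s=X(u)$. Then $u=s+\tau$ and $du=e^\tau ds$, where $\tau=-\ln(1-e^s/b')\ge0$. Relative to $e^{-s^2/(2v)}ds$, the resulting measure has density $\exp(\tau-\tau^2/(2v)-s\tau/v)$. This is at most $e^{v/2+1/v}$, because $\tau\le e^s$ when $s<0$. Thus $\mathcal I'\le C\mathcal I$.

The rational function
$$\Psi(w)=q\Big(\frac{b'w^2}{b'+w^2}\Big)\Big(\frac{\sqrt{b'}+\mathrm iw}{\sqrt{b'}-\mathrm iw}\Big)^m$$
is analytic and bounded on the closed upper half-plane, since its second factor cancels the pole at $\mathrm i\sqrt{b'}$. That factor has modulus one on the real line. Define $\Gamma(\zeta)=\Psi(e^{\zeta/2})e^{-\zeta^2/(2v)}$ on the strip $0\le\operatorname{Im}\zeta\le2\pi$.

The integral of $|\Gamma|$ along either boundary line is at most $e^{2\pi^2/v}\mathcal I'$. The same bound holds along every intermediate horizontal line. To see this, apply the three-lines theorem to the bounded analytic function $\zeta\mapsto\int\Gamma(\zeta+u)\psi(u)\,du$, and take the supremum over measurable $\psi$ with $|\psi|\le1$.

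On the disc $|\zeta-u_*|\le1$, our hypothesis gives $|e^{\zeta/2}|\le\sqrt{b'}/(2m)$. Thus $\Gamma_0(\zeta)=q(X(\zeta))e^{-\zeta^2/(2v)}$ is analytic on this disc. On its upper half, $|\Gamma_0|\le\big(\frac{2m+1}{2m-1}\big)^m|\Gamma|\le3|\Gamma|$. Also $|\Gamma_0(\bar\zeta)|=|\Gamma_0(\zeta)|$. The mean value property over the disc now gives $|\Gamma_0(u_*)|\le(6/\pi)e^{2\pi^2/v}\mathcal I'$. ∎

The third lemma turns such an atom into a lower bound for FALP.

**Lemma EC.3.** *Let $b'$ be finite with $Bx_J\le b'\le b$ for a fixed $B>1$. Let $k,\Delta,m,N,\varepsilon$ be as in Theorem 1 with $d=J$ and $\Lambda=b'$. Suppose $z\in(K,b']$ and $\lambda>0$ satisfy*
$$\lambda q(z)\le\frac14\int_0^{b'}q\,d\mathsf L$$
*for all polynomials $q$ of degree at most $m$ that are nonnegative on $[0,b']$. Under Assumption 1, with probability at least $1-\sqrt\varepsilon$,*
$$\mathrm{UB}_N\ge\gamma^T|\mathsf L_{b'}|^J(z-K)\big(1-e^{-J\lambda}-2\sqrt\varepsilon\big).$$

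*Proof.* Let $\mu=\mathsf L_{b'}/|\mathsf L_{b'}|$. By Lemma EC.1, the functional $q\mapsto\frac12\int q\,d\mu-\lambda q(z)$ satisfies the hypothesis of (K3). Let $\mu_0$ be a measure representing it, and let $\tilde\mu$ be the sum of $\frac12\mu$, $\mu_0$, and an atom of mass $\lambda$ at $z$. Then $\tilde\mu$ is a probability measure with the same first $m$ moments as $\mu$.

Both measures dominate $\frac14\mathsf L$ on $[1,2]$. After $[0,b']$ is rescaled to $[0,1]$, they dominate the density $cb'\ge1$ on an interval of length $1/b'$. Theorem 1 therefore applies.

Consider any feasible solution to (1). Iterating its last constraint, and using $V_T\ge0$ and the independence of the assets, gives
$$V_0(p_0)\ge\gamma^T\int V_T\,d\mathsf L_b^{\otimes J}\ge\gamma^T|\mathsf L_{b'}|^J\,\mathbb E_{\mu^{\otimes J}}[V_T].$$
The ridge sum $f=V_T/(z-K)$ is nonnegative on $[0,b']^J$, and it is at least one whenever some coordinate equals $z$. Under $\tilde\mu^{\otimes J}$, this event has probability at least $1-e^{-J\lambda}$. Theorem 1 completes the proof. ∎

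The last lemma supplies all our upper bounds. Let $G_t=p_{T,1}/p_{t,1}$, so that $\mathbb E[G_t]=\gamma^{t-T}$.

**Lemma EC.4.** *Let $c_0\ge0$, and let $h\ge0$ be a continuous function of polynomial growth with $c_0+h(s)\ge s-K$ for all $s\ge0$. Define*
$$W_t(p)=\gamma^{T-t}\Big(c_0+\sum_j\mathbb E[h(p_jG_t)]\Big).$$
*Then $\mathrm{OPT}\le W_0(p_0)=\gamma^T(c_0+J\int h\,d\mathsf L)$. If each $W_t$ is uniformly within $\tau$ of an element of $\mathcal W_N$ on $[0,b]^J$, then $\mathrm{UB}_N\le W_0(p_0)+2(T+1)\tau$.*

*Proof.* We have $W_t\ge0$ and $W_t(p)\ge p_j-\gamma^{T-t}K\ge p_j-K$ for every $j$. Also $W_t(p)=\gamma\mathbb E[W_{t+1}(p_{t+1})\mid p_t=p]$. Thus the $W_t$ satisfy the constraints of (1). If $|V_t-W_t|\le\tau$ for all $t$, the functions $V_t+(2(T-t)+1)\tau$ satisfy them as well. ∎

### Proof of Theorem 2

We first evaluate $\mathrm{OPT}$. By Lemma EC.1, the option survives to maturity with probability tending to one. Exercising at maturity therefore gives $\mathrm{OPT}\ge\gamma^T(x_J-K)-o(x_J)$.

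For the reverse inequality, use Lemma EC.4 with
$$m=\lceil\ell/v\rceil,\qquad c_0=x_J-K,\qquad h(s)=\frac{x_J}m\Big(\frac s{x_J}\Big)^m.$$
Its hypothesis holds because $t^m/m\ge t-1$ for $t\ge0$. Moreover,
$$J\int h\,d\mathsf L=\frac{x_J}m\exp\Big(\frac{(\ell-mv)^2}{2v}\Big)\le\frac{e^{v/2}x_J}m=o(x_J).$$
Hence both $\mathrm{OPT}$ and $W_0(p_0)$ equal $\gamma^T(x_J-K)+o(x_J)$.

Part (ii). The functions $W_t$ just constructed are polynomials of degree $m$, and $\binom{J+m}m\le(J+1)^m\le N$. By Proposition 1, for all sufficiently small $\varrho_J$, they are all within $1/J$ of $\mathcal W_N$ with probability at least $1-1/J$. Lemma EC.4 gives the claim.

Part (i). Now take $b'=b$, $k=\lceil(1-\eta)\ell/v\rceil$, $\Delta=\lfloor\eta\ell/(5v)\rfloor$, and $m=k+2\Delta$. Then $N\le J^k$ and $mv\le(1-\eta/2)\ell$. The choice $\Lambda=b$ satisfies $\Lambda\ge\max\{m,\ln J\}$. Since $\ln\Lambda=o(\ln J)$ and $m=O(\Delta)$, we have $\varepsilon\to0$.

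By Lemma EC.2(i), Lemma EC.3 applies with $z=b$ and $\lambda=c\,b^{-m}e^{vm^2/2}$. For this choice,
$$J\lambda=c\exp\Big(\frac{(\ell-mv)^2}{2v}-m\ln B\Big)\ge J^{\eta^2/4-o(1)}\to\infty.$$
Since $|\mathsf L_b|^J\to1$, Lemma EC.3 gives $\mathrm{UB}_N\ge(1-o(1))\gamma^T(b-K)$. ∎

### Proof of Theorem 3

Set $a_0=1/(7C_0)$, where we may assume $C_0\ge1$.

Part (i). Take $b'=J^ax_J$, $k=\Delta=\lceil J^{a/2}/\ln J\rceil$, and $m=3k$. Then $N\le J^k$. With $\Lambda=b'=J^{a+o(1)}$, we have
$$\varepsilon=J^{\,3C_0k(a+o(1))+1-k/2}\le J^{-k/15}.$$
Define $K'=e^{u}=\max\{K,\ x_J\ell^{-v/(2\ell)}\}$ and $A=Je^{-u^2/(2v)}$. Then $u=\ell-o(1)$ and $1\le A\le\sqrt\ell$. If $K'>K$, we also have $A\ge\sqrt\ell/2$. Lemma EC.4 with $c_0=K'-K$ and $h(s)=(s-K')_+$, together with (EC.11), gives
$$\mathrm{OPT}\le\gamma^T(K'-K)+O(x_J\ell^{-3/2}).\tag{EC.12}$$

Let $u_*=u+2/\ell$. The hypothesis of Lemma EC.2(ii) holds because $m^2=o(J^a)$. Thus Lemma EC.3 applies with
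$$z=X(u_*)\ge K'(1+1/\ell),\qquad\lambda=ce^{-u_*^2/(2v)}\ge cA/J.$$
Both $\sqrt\varepsilon$ and $1-|\mathsf L_{b'}|^J$ are $o(1/\ell)$. With high probability, we therefore have
$$\mathrm{UB}_N\ge\gamma^T\big(K'-K+K'/\ell\big)\big(1-e^{-cA}\big)-o(x_J/\ell).$$
Here $(K'-K)e^{-cA}=o(x_J/\ell)$, because either $K'=K$ or $A\ge\sqrt\ell/2$. Also $1-e^{-cA}\ge1-e^{-c}$. Hence $\mathrm{UB}_N\ge\gamma^T(K'-K)+cx_J/\ell$. Subtracting (EC.12) proves part (i).

Part (ii). Lemma EC.4 with $c_0=0$ and $h(s)=(s-K)_+$, together with (EC.11), gives the upper estimate. For the lower estimate, exercise at maturity and count only the outcomes in which exactly one asset exceeds $K$. This gives
$$\mathrm{OPT}\ge\gamma^TJ\,\mathsf L_b([0,K])^{J-1}\int(s-K)_+\,d\mathsf L_b.$$
By the normal tail bound and Lemma EC.1, $\mathsf L_b([0,K])=1-O(1/(J\ell))$. By the Cauchy–Schwarz inequality and the same lemma, replacing $\mathsf L_b$ by $\mathsf L$ changes the integral by $o(J^{-2})$. Equation (EC.11) completes the proof.

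Part (iii). Measure prices in units of $x_J$, so that $K=1$ and $b=J^a$. Let $h$ be the convolution of $(s-1)_+$ with a fixed smooth even probability density on $[-1,1]$, rescaled to $[-1/\ln J,1/\ln J]$. Then
$$(s-1)_+\le h(s)\le(s-1+1/\ln J)_+.$$
Apply Lemma EC.4 with this $h$ and $c_0=0$. Since $\ell/\ln J\to0$, equation (EC.11) and part (ii) give $W_0(p_0)=(1+o(1))\mathrm{OPT}$.

The function $\psi(s)=s-h(s)$ is constant for $s\ge2$. For each fixed $n\ge1$, the $n$-th derivative of $y\mapsto\psi(y^2)$ is therefore $O((\ln J)^n)$ uniformly on $\mathbb R$. The same holds for the even function $y\mapsto\mathbb E[\psi(y^2G_t)]$, because $G_t$ has finite moments that do not depend on $J$.

Let $m=\lceil J^{(a+\eta)/2}\rceil$, and fix $n>4/\eta$. Apply (K4) with degree $2m$ on $[-\sqrt b,\sqrt b]$, and take the even part of the resulting polynomial. We obtain a polynomial of degree at most $m$ in $s=y^2$ that approximates $\mathbb E[\psi(sG_t)]$ on $[0,b]$ with error $O((\sqrt b\ln J/m)^n)\le J^{-2}$.

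Since $\mathbb E[h(sG_t)]=s\,\mathbb E[G_t]-\mathbb E[\psi(sG_t)]$, each $W_t$ is within $1/J$ of a polynomial of degree at most $m$. As $(J+1)^m\le N$, Proposition 1 and Lemma EC.4 give $\mathrm{UB}_N\le W_0(p_0)+O(1/J)$ with high probability for small enough $\varrho_J$. In these units, $\mathrm{OPT}$ has order $1/\ln J$, which proves the claim. ∎

### Proof of Proposition 2

Measure prices in units of $x_J$, so that $1<b\le J$. Use Lemma EC.4 with $c_0=1-K$ and $h(s)=(s-1)_+$. By (EC.11) and the values of $\mathrm{OPT}$ found above, $W_0(p_0)$ equals $\mathrm{OPT}+o(1)$ in the setting of Theorem 2 and $(1+o(1))\mathrm{OPT}$ in the setting of Theorem 3(iii).

Divide $[0,b]$ into $n=\lceil bJ(\ln J)^2\rceil$ equal cells. A stump acts on a given coordinate and has its threshold in a given cell with probability $1/(2Jn)$. The probability that some coordinate–cell pair is missed is thus at most $Jn\exp(-(\ln J)^2/4)=o(1)$.

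Suppose no pair is missed. Then every 1-Lipschitz function of one coordinate is within $2b/n$ of a step function in $\mathcal W_N$. Each $W_t$ is a constant plus a sum of $J$ such Lipschitz functions, because $\gamma^{T-t}\mathbb E[G_t]=1$. It is therefore within $2/(\ln J)^2$ of $\mathcal W_N$. Lemma EC.4 gives $\mathrm{UB}_N\le W_0(p_0)+O((\ln J)^{-2})$, which proves both claims. ∎
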